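# Robust Mean Estimation With Auxiliary Samples Beyond Linear Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When target data are scarce, a mean can be estimated with the help of samples from an auxiliary distribution that is close in Wasserstein-2 distance. Han, Akhtiamov, Ghane and Hassibi posed this as a min-max problem and solved it for linear estimators, under a large-sample approximation. We treat the problem over all estimators, assuming only finite second moments. We determine the min-max mean square error (MSE) up to a factor that tends to one as the two sample sizes grow, uniformly in the dimension, the radius and the noise level. We also solve the linear problem exactly. With at least three samples of each kind, a linear estimator is optimal among all estimators if and only if the radius is at most an explicit threshold. Under Frobenius normalization in dimension $d$, the largest factor lost by linearity is $1+(1+o(1))/d$.

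## I. Introduction and Motivation

Observations from a population of interest can be expensive, while simulators, generative models and earlier studies supply cheap data from a similar population. Han, Akhtiamov, Ghane and Hassibi [1] model this by $n$ target samples and $N$ auxiliary samples whose distributions are within Wasserstein-2 distance $\epsilon$. They ask for the estimator of the target mean with the smallest worst-case normalized MSE. Their main theorem rests on two simplifications: the estimator is assumed linear, and $N$ is taken large so that the two covariances can be treated as equal.

This leaves three questions. What is the min-max risk when every estimator is allowed? When is a linear estimator exactly optimal? How much can linearity cost?

Combining an unbiased estimator with a possibly biased one is a classical problem [2]. For a scalar Gaussian model with known variances and a known bias bound, Armstrong, Kline and Sun [3] express the min-max risk through the bounded normal mean problem. They do not transfer this result to a sampling model. Our lower bounds use their decomposition. The bounded normal mean problem is studied in [4]–[8], and we use the comparisons of linear and nonlinear risk in [6] and [8].

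Closer to the present model, Blanchard, Fermanian and Marienwald [9] show that convex combinations of sample means are asymptotically min-max as an effective dimension grows. Chakraborty and Maity [10] obtain min-max rates with several biased sources. Tamano and Kimura [11] choose linear borrowing weights for testing under a Wasserstein restriction. When only shifted samples are observed, Chao and Dobriban [12] prove that the sample mean is exactly min-max. The worst-case shift and dilation in our Lemma 2, including its transition point, are theirs. We show that, once target samples are present, this transition is where linear estimators stop being optimal.

Our main contributions are upper bounds. They must hold for distributions with unknown, unbounded covariance and no moment beyond the second, a class over which the central limit theorem is not uniform.

Section II sets up the problem and Section III states the results. Section IV proves the main theorem, and Section V evaluates some examples. The remaining proofs are in the appendices.

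## II. Problem Formulation

We observe independent samples $X_1,\dots,X_n\sim\mathbb P$ and $Z_1,\dots,Z_N\sim\mathbb Q$ in $\mathbb R^d$, with averages $\bar X,\bar Z$. The distributions have means $\mu_X,\mu_Z$ and finite covariances $\Sigma_X,\Sigma_Z$. We write $|\cdot|$ for the Euclidean norm. Let $\|\cdot\|$ be any norm on symmetric matrices that is invariant under orthogonal conjugation, and fix $\epsilon,\delta>0$.

**Definition 1.** The pair $(\mathbb P,\mathbb Q)$ is *feasible* if $\|\Sigma_X\|\ge\delta^2$ and $\mathcal W_2(\mathbb P,\mathbb Q)\le\epsilon$. The latter means that some coupling $(X,Z)$ has $\mathbb E|X-Z|^2\le\epsilon^2$.

The problem posed in [1] is to find
$$R^*=\inf_f\ \sup_{(\mathbb P,\mathbb Q)\text{ feasible}}\frac{\mathbb E|f-\mu_X|^2}{\|\Sigma_X\|},\tag{1}$$
where $f$ is any measurable function of the data. Let $R_{\rm lin}$ be the same quantity with $f$ restricted to $A\bar X+B\bar Z$ for constant matrices $A,B$. Set
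$$\kappa=\frac d{\|I\|},\qquad \sigma^2=\kappa\delta^2,\qquad U=\frac{\sigma^2}n,\qquad m=\frac{nN}{n+N},\qquad w=\frac N{n+N}.$$
The Frobenius, trace and operator norms give $\kappa=\sqrt d$, $1$ and $d$. For these norms, the value derived in [1] is
$$R_0=\frac1{\delta^2}\,\frac{UV_0}{U+V_0},\qquad V_0=\epsilon^2+\frac{\sigma^2}N .$$
(We use the value at the end of the proof of [1, Theorem 1]. The statement there has a stray factor $\epsilon^2$.)

**Definition 2.** For $\Sigma\succ0$ and $r\ge0$, the *bounded normal mean risk* is
$$\rho(\Sigma,r)=\inf_g\sup_{|\theta|\le r}\mathbb E|g(Y)-\theta|^2,\qquad Y\sim\mathcal N(\theta,\Sigma).$$

By the minimax theorem, $\rho$ is the supremum of the Bayes risks of priors on the ball. It is nondecreasing in $r$ and, since noise can be added, in $\Sigma$. It scales as $\rho(c^2\Sigma,cr)=c^2\rho(\Sigma,r)$.

The Ibragimov–Hasminskii constant is $C_{\rm IH}=\sup_{r>0}r^2/[(1+r^2)\rho(1,r)]$. It is at most $5/4$, and numerically about $1.247$ [5], [6]. With $c_d=\max\{1/C_{\rm IH},\,1-1/d\}$, we have for all $S,r>0$
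$$\rho\Big(\frac SdI,r\Big)\ge c_d\,\frac{Sr^2}{S+r^2},\qquad \rho\Big(\frac SdI,r\Big)\ge\frac S{1+\pi^2S/r^2}.\tag{2}$$
Appendix C derives these known bounds. Our answer to (1) is expressed through
$$R_G=\sup_{\Sigma\succ0,\ \|\Sigma\|=1}H(\Sigma),\qquad H(\Sigma)=\frac{\operatorname{Tr}\Sigma}{n+N}+w^2\rho\Big(\frac\Sigma m,\frac\epsilon\delta\Big).\tag{3}$$

**Normalization.** Averaging over orthogonal conjugates shows that $\operatorname{Tr}\Sigma\le\kappa\|\Sigma\|$. Dividing the data by $\sigma$ and multiplying the norm by $\kappa$ divides each of $R^*,R_{\rm lin},R_0,R_G$ by $\kappa$. In all proofs outside Appendix B we may therefore assume
$$\delta=\sigma=1,\qquad\|I\|=d,\qquad\operatorname{Tr}\Sigma\le\|\Sigma\|.\tag{4}$$
For a feasible pair with optimal coupling $(X,Z)$, put
$$\theta=\mu_X-\mu_Z,\quad\xi=X-\mu_X,\quad\zeta=Z-\mu_Z,\quad u=(\mathbb E|\xi-\zeta|^2)^{1/2},\quad v=\|\Sigma_X\|\ge1.$$
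Then, using the triangle inequality in $L^2$ for the last bound,
$$|\theta|^2+u^2\le\epsilon^2,\qquad\operatorname{Tr}\Sigma_X\le v,\qquad\operatorname{Tr}\Sigma_Z\le(1+u)^2v.\tag{5}$$

## III. Main Results

We begin with the lower bound supplied by Gaussian distributions.

**Lemma 1.** *(Gaussian pairs)* Assume (4). Let $\Sigma\succ0$ have $\|\Sigma\|=1$, and let $r,u\ge0$ satisfy $r^2+u^2\le\epsilon^2$. With $b=(1+u)^2/N$ and $S=U+b$,
$$R^*\ge\frac{Ub}S\operatorname{Tr}\Sigma+\frac{U^2}{S^2}\rho(S\Sigma,r).$$

*Proof.* Take $\mathbb P=\mathcal N(\mu,\Sigma)$ and $\mathbb Q=\mathcal N(\mu-\theta,(1+u)^2\Sigma)$ with $|\theta|\le r$. The coupling $\zeta=(1+u)\xi$ shows feasibility. With $\nu=\mu-U\theta/S$, the statistics
$$\frac{b\bar X+U\bar Z}S\sim\mathcal N\Big(\nu,\frac{Ub}S\Sigma\Big),\qquad\bar X-\bar Z\sim\mathcal N(\theta,S\Sigma)$$
are independent and jointly sufficient. Under independent priors on $\nu$ and $\theta$, the Bayes risks for the two terms of $\mu=\nu+U\theta/S$ add. Let the prior on $\nu$ be $\mathcal N(0,LI)$ with $L\to\infty$, and take the supremum over priors on $\theta$. ∎

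We will compare this bound with linear risks through the identity
$$\frac{Ub}S+\frac{U^2}{S^2}\cdot\frac{Sr^2}{S+r^2}=\frac{U(b+r^2)}{U+b+r^2}.\tag{6}$$

**Lemma 2.** *(Optimal linear estimator for every $N$)* Let
$$V=\max_{0\le u\le\epsilon}\Big\{\epsilon^2-u^2+\frac{(\sigma+u)^2}N\Big\}=\begin{cases}(\sigma+\epsilon)^2/N,&(N-1)\epsilon\le\sigma,\\ \epsilon^2+\sigma^2/(N-1),&(N-1)\epsilon>\sigma.\end{cases}$$
The optimal linear estimator is $f_{\rm lin}=s\bar X+(1-s)\bar Z$ with $s=V/(U+V)$, and
$$R_{\rm lin}=\frac1{\delta^2}\frac{UV}{U+V}>R_0 .$$

*Proof.* Under (4), the maximum is attained at $u_*=\min\{\epsilon,1/(N-1)\}$. This gives the formula for $V$ and shows $V>V_0$. The normalized risk of $f_{\rm lin}$ is
$$s^2\,\frac{\operatorname{Tr}\Sigma_X}{nv}+(1-s)^2\,\frac{|\theta|^2+\operatorname{Tr}\Sigma_Z/N}v.\tag{7}$$
By (5), the first fraction is at most $U$, and
$$\frac{|\theta|^2+\operatorname{Tr}\Sigma_Z/N}v\le\frac{\epsilon^2-u^2}v+\frac{(1+u)^2}N\le\epsilon^2-u^2+\frac{(1+u)^2}N\le V.\tag{8}$$
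So (7) is at most $UV/(U+V)$.

Conversely, take the pairs in Lemma 1 with $\Sigma=I/d$, $u=u_*$ and $|\theta|=\psi:=(\epsilon^2-u_*^2)^{1/2}$. The risk of $A\bar X+B\bar Z$ is unbounded in $\mu$ unless $B=I-A$. In that case its average over the direction of $\theta$ is $(U\|A\|_F^2+V\|I-A\|_F^2)/d$. The minimum is $UV/(U+V)$, attained at $A=sI$. ∎

We now drop the linearity assumption.

**Theorem 1.** *(Min-max risk over all estimators)* There is an absolute constant $C$ such that, for all $n,N,d,\epsilon,\delta$ and every norm as above,
$$R_G\le R^*\le\Big(1+C\min\Big\{m^{-1/14},\ \frac1d+\frac1N\Big\}\Big)R_G .$$

**Theorem 2.** *(When linear estimators are optimal)* For all values of the parameters,
$$1\le\frac{R_{\rm lin}}{R^*}\le\frac1{c_d}.$$
If $(N-1)\epsilon\le\sigma$, then $R^*=R_{\rm lin}$. If $(N-1)\epsilon>\sigma$ and $n,N\ge3$, then $R^*<R_{\rm lin}$.

**Theorem 3.** *(The cost of linearity)* Take the Frobenius norm. Fix $a=m\epsilon^2/\sigma^2>0$ and put $t=a/(1+a)$. As $d\to\infty$, uniformly in $n$ and $N$,
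$$R_G=R_0-\frac w{n\sqrt d}\Big(\frac{2t^4}{1+t}+o(1)\Big).$$
The same expansion holds for $R^*$ if $N\ge n$ and $n/d^{14}\to\infty$. Moreover,
$$\sup_{n,N,\epsilon,\delta}\frac{R_{\rm lin}}{R^*}=\begin{cases}C_{\rm IH},&d=1,\\ 1+(1+o(1))/d,&d\to\infty.\end{cases}$$

Since $m\ge\min(n,N)/2$, Theorem 1 gives the sharp leading constant in (1) whenever both samples grow. No relation between $n,N,d$ and $\epsilon$ is needed. For $d=1$, and for the operator norm in any dimension, monotonicity shows that the supremum in (3) is attained at a multiple of $I$.

Theorem 1 also holds for every $\mathcal W_p$ with $2\le p\le\infty$ and Euclidean ground distance. Its lower bound uses only translates, for which all these distances agree, and its upper bound carries over because $\mathcal W_2\le\mathcal W_p$.

In the setting of the main theorem of [1], with $n,N\ge3$, Theorem 2 says that linearity costs nothing exactly when $\epsilon\le d^{1/4}\delta/(N-1)$.

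## IV. Proof of Theorem 1

The estimator corrects the pooled mean by a bounded normal mean rule, applied to a difference of *truncated* sample means. Truncating vectors in norm is a standard device for heavy tails [13]. Here the Wasserstein constraint makes the truncation biases of the two samples nearly cancel. This allows truncation at a level low enough for a uniform Gaussian approximation.

Throughout, $C$ denotes absolute constants, and $\tau^2=m\epsilon^2$.

### A. The lower bound and the easy regimes

Lemma 1 with $u=0$ and $r=\epsilon$ gives $R^*\ge R_G$. Taking $\Sigma=I/d$ in (3) and using (2) and (6),
$$R_G\ge c_dR_0,\qquad R_0=\frac1{n+N}+\frac{w^2\epsilon^2}{1+\tau^2}.\tag{9}$$
We have $V\le3V_0$ always, and $V\le\frac N{N-1}V_0$ for $N\ge2$. Also $R^*\le R_{\rm lin}\le(V/V_0)R_0$. Hence
$$R^*\le4R_G\qquad\text{and}\qquad R^*\le\big(1+C(1/d+1/N)\big)R_G.\tag{10}$$

Put $\eta=m^{-1/14}$. It remains to prove $R^*\le(1+C\eta)R_G$. By (10) and $N\ge m$, we may assume $\eta\le1/4$ and $d\le1/\eta$.

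If $\tau^2>1/\eta$, the second bound in (2) and the identity $1/(n+N)+w^2/m=1/n$ give $R_G\ge1/[n(1+\pi^2\eta)]$. The estimator $\bar X$ then suffices. So we also assume $\tau^2\le1/\eta$, which implies $\epsilon^2\le\eta^{13}$.

Let $k=\lceil\eta^{-12}\rceil$, and set aside $3k\le6\eta^2n$ target observations as a pilot sample. This replaces $n$ by $\lambda n$, where $\lambda\ge1-6\eta^2\ge1/2$. Each of $1/(n+N)$, $w$ and $1/m$ grows by a factor of at most $1/\lambda$. By scaling and monotonicity of $\rho$, the value $R_G$ grows by a factor of at most $\lambda^{-3}\le1+C\eta$.

From now on $n,m,w,\tau,H,R_G$ refer to the remaining sample, while $\eta$ is unchanged. Thus (9) still holds, and
$$d\le\eta^{-1},\qquad\tau^2\le\eta^{-1},\qquad\epsilon^2\le\eta^{13},\qquad m\ge\eta^{-14}/2.\tag{11}$$

### B. The estimator

Let $c$ be the average of the first $k$ pilot points. Let $\phi(x)$ be the projection of $x-c$ onto the centered ball of radius $M=\eta^{-2}$. The map $\phi$ is 1-Lipschitz.

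Split the other pilot points into $k$ pairs, and let $D_i$ be the difference of the values of $\phi$ in pair $i$. Let $\hat S$ be the first matrix, in a fixed enumeration of the rational positive semidefinite matrices, within Frobenius distance $\eta^4$ of $(2k)^{-1}\sum_iD_iD_i^\top$. The rounding only ensures measurability.

For each possible $\hat S$, fix a rule $g$ whose maximum risk in Definition 2, with covariance $\hat S+\eta^2I$ and radius $\tau$, is at most $(1+\eta)\rho(\hat S+\eta^2I,\tau)$. By projecting onto the ball, we may assume $|g|\le\tau$. Put $\bar g(y)=\mathbb E_\Gamma\, g(y+\eta\Gamma)$ with $\Gamma\sim\mathcal N(0,I)$. Define
$$Y=\sqrt m\Big(\frac1n\sum_i\phi(X_i)-\frac1N\sum_j\phi(Z_j)\Big),\qquad f=\frac{n\bar X+N\bar Z}{n+N}+\frac w{\sqrt m}\,\bar g(Y).$$

Fix a feasible pair. Let $e_1,\dots,e_{n+N}$ be the observations, each centered at its own mean, and let $e$ be their average. With $\vartheta=\sqrt m\,\theta$,
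$$\mathbb E|f-\mu_X|^2=\mathbb E|e|^2+\frac{w^2}m\mathbb E|\bar g(Y)-\vartheta|^2+\frac{2w}{\sqrt m}\mathbb E\langle e,\bar g(Y)\rangle.\tag{12}$$
By the triangle inequality in $L^2$, $\operatorname{Tr}\Sigma_Z\le\operatorname{Tr}\Sigma_X+3\epsilon v\le4v$. So the first term satisfies
$$\mathbb E|e|^2\le\frac{\operatorname{Tr}\Sigma_X+3\epsilon v}{n+N}.\tag{13}$$

### C. Moment and smoothness bounds

Write $\mathbb E'$ for expectation given the pilot sample. The covariances below are also conditional, and the coupling $(X,Z)$ is independent of the pilot.

**Bias.** Let $\vartheta'=\mathbb E'Y=\sqrt m\,\mathbb E'[\phi(X)-\phi(Z)]$. Then $|\vartheta'|\le\tau$. The map $x\mapsto x-c-\phi(x)$ is 2-Lipschitz and vanishes when $|x-c|\le M$. Also $\mathbb E|X-c|^2\le2v$ and $\mathbb E|Z-c|^2\le6v$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbb E|\vartheta-\vartheta'|\le2\tau\Pr\big(\max\{|X-c|,|Z-c|\}>M\big)^{1/2}\le C\tau\eta^2\sqrt v.\tag{14}$$

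**Covariances.** Put $S_P=\operatorname{Cov}\phi(X)$ and $K_P=\operatorname{Cov}(\phi(X),X)$, and define $S_Q,K_Q$ from $Z$ in the same way. A 1-Lipschitz map does not increase total variance, so $\operatorname{Tr}S_P\le v$ and $\operatorname{Tr}S_Q\le4v$.

The centered versions of $X-Z$ and $\phi(X)-\phi(Z)$ have $L^2$ norm at most $\epsilon$. Using $ab^\top-a'b'^\top=(a-a')b^\top+a'(b-b')^\top$ and Cauchy–Schwarz, we obtain in nuclear norm
$$\|S_P-S_Q\|_*\le3\epsilon\sqrt v,\qquad\|K_P-K_Q\|_*\le3\epsilon\sqrt v.\tag{15}$$

Given $c$, the matrix $(2k)^{-1}\sum_iD_iD_i^\top$ is unbiased for $S_P$. Its mean squared Frobenius error is at most $\mathbb E|D_1|^4/(4k)\le2M^2v/k\le2\eta^8v$. The covariance $S_Y=\frac mnS_P+\frac mNS_Q$ of $Y$ is a convex combination of $S_P$ and $S_Q$. Therefore
$$\mathbb E\|\hat S-S_P\|_F+\mathbb E\|\hat S-S_Y\|_F\le C\eta^4\sqrt v.\tag{16}$$

**Summands.** Write $Y=\vartheta'+\sum_iy_i$, where $y_i$ is the centered contribution of observation $i$. The pairs $(e_i,y_i)$ are conditionally independent, and by (11)
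$$|y_i|\le\frac{2M}{\sqrt m}\le3\eta^5,\qquad\sum_i\mathbb E'|y_i|^2\le4v,\qquad\sum_i\mathbb E'|e_i||y_i|\le5\sqrt m\,v.\tag{17}$$

**Smoothing.** Suppose $|F_0|\le L$ and $F(y)=\mathbb EF_0(y+\eta\Gamma)$. Differentiating the Gaussian density shows that the $j$th derivative of $F$, as a multilinear map, has norm at most $CL\eta^{-j}$ for $j\le3$. For scalar $F$ and symmetric $A$,
$$\operatorname{Tr}(A\nabla^2F(y))=\eta^{-2}\,\mathbb E\big[F_0(y+\eta\Gamma)(\Gamma^\top A\Gamma-\operatorname{Tr}A)\big],$$
so $\|\nabla^2F\|_F\le\sqrt2L\eta^{-2}$. None of these bounds depends on $d$.

### D. The second term of (12)

Condition on the pilot and let $F(y)=\mathbb E_\Gamma|g(y+\eta\Gamma)-\vartheta'|^2$. The smoothing bounds apply with $L=4\tau^2$. By Jensen's inequality,
$$|\bar g(Y)-\vartheta|^2\le F(Y)+4\tau|\vartheta-\vartheta'|.$$

Following Lindeberg's method, replace the $y_i$ one at a time by centered Gaussian vectors with the same covariances. The first- and second-order Taylor terms match. A centered Gaussian vector $G$ satisfies $\mathbb E|G|^3\le C(\mathbb E|G|^2)^{3/2}$. Hence, by (17), $\mathbb E'F(Y)$ changes by at most
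$$C\tau^2\eta^{-3}\sum_i\mathbb E'|y_i|^3\le C\tau^2\eta^2v.$$

Next move the Gaussian covariance along the segment from $S_Y$ to $\hat S$. The derivative of the expectation of $F$ is the expectation of $\frac12\operatorname{Tr}((\hat S-S_Y)\nabla^2F)$. This step therefore costs at most $C\tau^2\eta^{-2}\|\hat S-S_Y\|_F$.

Finally, the expectation of $F$ under $\mathcal N(\vartheta',\hat S)$ is the risk of $g$ at $\vartheta'$ with covariance $\hat S+\eta^2I$. Since $|\vartheta'|\le\tau$, (14) and (16) yield
$$\mathbb E|\bar g(Y)-\vartheta|^2\le(1+\eta)\,\mathbb E\rho(\hat S+\eta^2I,\tau)+C\tau^2\eta^2v.\tag{18}$$

### E. The cross term of (12)

Let $J=\mathbb E'\nabla\bar g(Y)$, so that $\|J\|_{op}\le C\tau/\eta$. Expand $\bar g(Y)$ to first order around $Y-y_i$, which is conditionally independent of $(e_i,y_i)$. The constant term contributes nothing to $\mathbb E'\langle e_i,\bar g(Y)\rangle$.

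By (17) and the smoothing bounds, the remainder has norm at most $C\tau\eta^3|y_i|$. For the same reason, $\mathbb E'\nabla\bar g(Y-y_i)$ is within $C\tau\eta^3$ of $J$ in operator norm. Thus
$$\big|\mathbb E'\langle e_i,\bar g(Y)\rangle-\operatorname{Tr}\big(J\,\mathbb E'[y_ie_i^\top]\big)\big|\le C\tau\eta^3\,\mathbb E'|e_i||y_i|.$$
Now $\sum_i\mathbb E'[y_ie_i^\top]=\sqrt m(K_P-K_Q)$. Summing over $i$ and using (11), (15) and (17),
$$\frac{|\mathbb E\langle e,\bar g(Y)\rangle|}{\sqrt m}\le\frac{C(\tau\epsilon/\eta+\tau\eta^3)v}{n+N}\le\frac{C\eta v}{n+N}.\tag{19}$$

### F. Combining the bounds

The vector $\phi(x)$ equals $x-c$ times a number in $[0,1]$. Hence $S_P\preceq\Sigma_X+|c-\mu_X|^2I$, and
$$\hat S+\eta^2I\preceq\Sigma':=\Sigma_X+\gamma I,\qquad\gamma=\eta^2+|c-\mu_X|^2+\|\hat S-S_P\|_F .$$
By (16), $\mathbb E\gamma\le C\eta^2v$. Substituting (13), (18) and (19) into (12) gives
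$$\mathbb E|f-\mu_X|^2\le(1+\eta)\,\mathbb EH(\Sigma')+Cv\Big(\frac\eta{n+N}+\eta^2w^2\epsilon^2\Big).$$
By (9) and $\tau^2\le1/\eta$, the last term is at most $C\eta vR_G$.

For every $\Sigma\succ0$ we have $H(\Sigma)\le R_G\max\{1,\|\Sigma\|\}$. This follows from monotonicity in $\Sigma$ when $\|\Sigma\|\le1$, and from scaling and monotonicity in the radius otherwise. Therefore
$$\mathbb EH(\Sigma')\le R_G(v+d\,\mathbb E\gamma)\le(1+C\eta)vR_G.$$
Dividing by $v$ completes the proof. ∎

## V. Numerical Examples

The following values come from the formulas above, without simulation. We use the Frobenius norm and $\delta=1$.

- **The experiment of [1].** For $d=200$, $n=20$, $N=1000$ and $\epsilon=1$, Theorem 2 gives $0.4145\le R^*<R_{\rm lin}\approx0.4166$.
- **Small samples.** For $d=1$, $n=N=3$ and $\epsilon=1/2$, we have exactly $R^*=3/13$. No estimator attains the approximation $R_0=7/33$.
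- **A nonlinear gain.** Let $d=1$, $N=n^2$ and $\epsilon^2=1/n$. Then $nR_{\rm lin}\to1/2$, whereas $nR^*\to\rho(1,1)\approx0.45$ [4].
- **Gaussians need not be least favorable.** Let $d=n=\epsilon=1$. Take $\mathbb Q$ uniform on $\{-1,1\}$, and let $\mathbb P$ be its translate by $+1$ or $-1$. In both cases $X_1=0$ with probability $1/2$, so $R^*\ge1/2$ for every $N$. But $R_G\to\rho(1,1)<1/2$ as $N\to\infty$. Some error factor in Theorem 1 is therefore necessary.

## VI. Conclusion

We have determined the min-max risk of the problem in [1] over all estimators. The answer is exact for $(N-1)\epsilon\le\sigma$, and asymptotically exact for all radii, uniformly in the dimension. Above that threshold, with $n,N\ge3$, nonlinear estimators are strictly better than linear ones.

The exponent $1/14$ has not been optimized. We have not determined whether a multiple of the identity maximizes (3) for the Frobenius norm at fixed $d\ge2$. The exact value of $R^*$ above the threshold, at fixed $n,N,d$, also remains open.

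## Appendix A. Proof of Theorem 2

Apply Lemma 1 with $\Sigma=I/d$, $u=u_*$ and $r=\psi$, so that $b+r^2=V$. By (2) and (6), $R^*\ge c_dR_{\rm lin}$. If $(N-1)\epsilon\le1$, then $\psi=0$ and the lemma gives $R^*\ge R_{\rm lin}$.

Now let $(N-1)\epsilon>1$ and $n,N\ge3$. Put $\lambda=1+u_*$. Then $\psi>0$ and $V=\psi^2+\lambda^2/N$. Since $sU=(1-s)V$,
$$q:=\frac sn-\frac{(1-s)\lambda^2}N=(1-s)\psi^2>0.\tag{20}$$
Write $e=f_{\rm lin}-\mu_X$ and $D_i=X_i-Z_i$. We will improve $f_{\rm lin}$ by adding a small multiple of a bounded continuous function $h(D_1,D_2,D_3)\in\mathbb R^d$.

**Step 1: a direction of improvement.** Let $\mathcal K$ be the set of pairs $(P_0,\theta)$, where $P_0$ is a centered distribution whose covariance $\Sigma$ has trace at most 1, and $|\theta|=\psi$. The second moment bound gives tightness and uniform integrability of first moments. Hence $\mathcal K$ is compact under weak convergence.

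To a point of $\mathcal K$ associate $\mathbb P=P_0$ and the law $\mathbb Q$ of $\lambda\xi-\theta$, where $\xi\sim P_0$. Let $L_h(P_0,\theta)=\mathbb E\langle e,h\rangle$ under this pair. By uniform integrability, $L_h$ is continuous. We claim that some $h$ has $L_h<0$ on all of $\mathcal K$.

Suppose not. The linear space of the functions $L_h$ then misses the open convex cone of strictly negative functions in $C(\mathcal K)$. The Hahn–Banach and Riesz theorems give a probability measure $\Pi$ on $\mathcal K$ with $\int L_h\,d\Pi=0$ for every bounded continuous $h$. Under the $\Pi$-mixture, this means $\mathbb E[e\mid D_1,D_2,D_3]=0$. So $\int L_h\,d\Pi=0$ also holds for every $h$ that is square-integrable under the mixture.

Given $(P_0,\theta)$, the $D_i$ are independent, with mean $\theta$ and uniformly bounded second moments. The error $e$ is its mean $-(1-s)\theta$ plus independent centered contributions from the observations. By (20), $\operatorname{Cov}(e,D_i)=q\Sigma$. We test three square-integrable functions.

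- For $h=D_1$, we get $L_h=q(\operatorname{Tr}\Sigma-1)\le0$. Thus $\operatorname{Tr}\Sigma=1$ almost surely under $\Pi$.
- For $h=D_1\langle D_2,D_3\rangle$, we get $L_h=q(\operatorname{Tr}\Sigma-1)\psi^2+2q\,\theta^\top\Sigma\theta$. Thus $\Sigma\theta=0$ almost surely.
- Put $y=D_1-D_2$ and $h=y\langle y,D_3\rangle/(1+|y|^2)$. The vector $y$ lies in the range of $\Sigma$, so $\langle y,\theta\rangle=0$. Hence $h$ has mean zero given all observations other than $X_3,Z_3$, and
$$L_h=q\,\mathbb E\frac{y^\top\Sigma y}{1+|y|^2}.$$
This is positive, since $y$ lies in the range of $\Sigma$ and has covariance $2(1+\lambda^2)\Sigma\ne0$.

The last item contradicts $\int L_h\,d\Pi=0$, which proves the claim. Fix such an $h$, scaled so that $|h|\le1$.

**Step 2: nearly worst pairs approach $\mathcal K$.** For a feasible pair, let $\mathcal R$ be the risk (7), and let $\ell=\mathbb E\langle e,h\rangle/v$. We show that there is $\alpha>0$ such that
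$$\mathcal R\ge R_{\rm lin}-\alpha\quad\Longrightarrow\quad\ell\le-\alpha.\tag{21}$$

Otherwise, some sequence of feasible pairs has $\mathcal R\to R_{\rm lin}$ and $\liminf\ell\ge0$. By translation invariance, take $\mu_X=0$. Since $0<s<1$, we have $\operatorname{Tr}\Sigma_X/v\to1$, and all three inequalities in (8) become tight. The third forces $u\to u_*$. The second then forces $v\to1$, because $\psi>0$. The first gives $|\theta|\to\psi$ and $\operatorname{Tr}\Sigma_Z\to\lambda^2$. Consequently
$$2\,\mathbb E\langle\xi,\zeta\rangle=\operatorname{Tr}\Sigma_X+\operatorname{Tr}\Sigma_Z-u^2\to2\lambda,\qquad\mathbb E|\zeta-\lambda\xi|^2\to0.$$
A subsequence of $(\mathbb P,\mathbb Q)$ therefore converges weakly to the pair associated with some $(P_0,\theta)\in\mathcal K$. Second moments stay bounded, so $\ell\to L_h(P_0,\theta)<0$ along it. This contradiction proves (21).

**Step 3: the perturbed estimator.** For $\beta>0$, the normalized risk of $f_{\rm lin}+\beta h$ is at most $\mathcal R+2\beta\ell+\beta^2$. Also $|\ell|\le\sqrt{R_{\rm lin}}$. By (21), its worst-case risk is at most
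$$R_{\rm lin}+\beta^2+\max\big\{-2\beta\alpha,\ -\alpha+2\beta\sqrt{R_{\rm lin}}\big\}.$$
This is less than $R_{\rm lin}$ for small $\beta$. ∎

## Appendix B. Proof of Theorem 3

Put $r^2=ad$ and $\Delta=2t^4/(1+t)$. Rescaling $\Sigma$ in (3) and using (6) gives
$$R_G=\sup_{\Sigma\succ0,\ \|\Sigma\|_F^2=d}\Big\{\frac{\operatorname{Tr}\Sigma}{\sqrt d\,(n+N)}+\frac{w\,\rho(\Sigma,r)}{n\sqrt d}\Big\},\qquad R_0=\frac{\sqrt d}{n+N}+\frac{w\,dt}{n\sqrt d}.\tag{22}$$
The trace term is largest at $\Sigma=I$. The expansion of $R_G$ thus follows from
$$dt-\Delta-o(1)\le\rho(I,r)\le\rho^*:=\sup_{\Sigma\succ0,\ \|\Sigma\|_F^2=d}\rho(\Sigma,r)\le dt-\Delta+o(1).\tag{23}$$
Constants in this appendix may depend on $a$.

**Lower bound in (23).** Let $\theta$ be uniform on the sphere of radius $r$, and let $Y\sim\mathcal N(\theta,I)$. The posterior mean is $g(Y)=rA_d(r|Y|)Y/|Y|$, where $A_d=I_{d/2}/I_{d/2-1}$ is a ratio of modified Bessel functions [7]. The rule $tY$ has risk $dt$, so the Bayes risk is $dt-\mathbb E|g(Y)-tY|^2$.

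For $d\ge2$ and $x>0$, the inequalities of Amos [14] state that
$$\frac{2x}{d-1+\sqrt{4x^2+(d+1)^2}}\le A_d(x)\le\frac{2x}{d-1+\sqrt{4x^2+(d-1)^2}}.$$
Hence, uniformly in $y=|Y|/\sqrt d$,
$$|g(Y)|-t|Y|=\sqrt d\,\Phi(y)+O(d^{-1/2}),\qquad\Phi(y)=\frac{2ay}{1+\sqrt{1+4ay^2}}-ty.$$
The function $\Phi$ is Lipschitz. At $y_0=\sqrt{1+a}$ it satisfies $\Phi(y_0)=0$ and $\Phi'(y_0)=-2t^2/(1+t)$.

By the central limit theorem, $\sqrt d(y-y_0)$ converges in law to $\mathcal N(0,(1+t)/2)$. Its absolute value is at most $\big||Y|^2-(1+a)d\big|/\sqrt d$, which has bounded fourth moment. Therefore
$$\mathbb E|g(Y)-tY|^2\to\Phi'(y_0)^2\,\frac{1+t}2=\Delta.$$

**Upper bound in (23).** Write $\Sigma=I+E$. The constraint gives $\operatorname{Tr}\Sigma=d-\|E\|_F^2/2$, so $tY$ has risk at most $dt-t^2\|E\|_F^2/2$. Since $\Delta\le t^2$, we may assume $\|E\|_F^2\le2$.

Let $Y=\theta+\xi$ with $\xi\sim\mathcal N(0,\Sigma)$. Put
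$$B=(1+a)d,\qquad b=r^2-|\theta|^2\ge0,\qquad\alpha=\frac{\langle\theta,\xi\rangle}{\sqrt B},\qquad\omega=\frac{|\xi|^2-d}{\sqrt B}.$$
Both $\alpha$ and $\omega$ have bounded fourth moments, and $\mathbb E\alpha\omega=0$. Expanding, we find
$$W:=\frac{|Y|^2-B}{2\sqrt B}=\alpha+\frac\omega2-\frac b{2\sqrt B},$$
$$T:=\frac{\langle tY-\theta,Y\rangle}{\sqrt B}=(2t-1)\alpha+t\omega+\frac{(1-t)b}{\sqrt B}.$$

Fix $L\ge1$, and let $\chi$ clip its argument to $[-L,L]$. With $\lambda=2t^2/(1+t)$ and $\gamma=d^{-3/4}$, consider
$$g(Y)=tY-\lambda\chi(W)\frac Y{\sqrt B}+\gamma E^2Y.$$
We expand its risk using three facts. First, $|Y|^2/B\le1+(2\alpha+\omega)/\sqrt B$. Second, $\mathbb E\langle tY-\theta,E^2Y\rangle=-(1-t)|E\theta|^2+O(1)$. Third, the other terms containing $\gamma$ total $O(\gamma^2d+L\gamma\sqrt d)=o(1)$. Thus, uniformly in $\theta$ and $\Sigma$,
$$\mathbb E|g(Y)-\theta|^2-dt\le-(1-t)^2b-2\gamma(1-t)|E\theta|^2+\mathbb E\big[\lambda^2\chi(W)^2-2\lambda T\chi(W)\big]+o(1).$$

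The last expectation is $O(L^2+Lb/\sqrt d)$. If $b\ge d^{1/4}$ or $|E\theta|^2\ge d^{7/8}$, the right side therefore tends uniformly to $-\infty$.

Otherwise $b/\sqrt B\to0$ and $\theta^\top\Sigma\theta=ad+o(d)$. Then, uniformly, $\mathbb E\alpha^2\to t$ and $\mathbb E\omega^2\to2(1-t)$. Hence $\mathbb EW^2\to(1+t)/2$ and $\mathbb ETW\to t^2$. By the fourth moment bounds, replacing $\chi(W)$ by $W$ changes the last expectation by $O(1/L)$. It therefore equals
$$\lambda^2\,\frac{1+t}2-2\lambda t^2+O(1/L)+o(1)=-\Delta+O(1/L)+o(1).$$
Letting $d\to\infty$ and then $L\to\infty$ proves (23).

**The statements about $R^*$.** Theorem 1 and $R_G\le R^*\le\sqrt d/n$ give $0\le R^*-R_G\le Cm^{-1/14}\sqrt d/n$. This is $o(w/(n\sqrt d))$ when $N\ge n$ and $n/d^{14}\to\infty$.

Theorem 2 gives the upper bounds on $\sup R_{\rm lin}/R^*$. For the lower bounds, fix $d$ and $a$, and let $N=n^2\to\infty$. Lemma 2, Theorem 1 and (22) show that $R_{\rm lin}/R^*\to dt/\rho^*$. For $d=1$, the supremum of this limit over $a$ is $C_{\rm IH}$. As $d\to\infty$, (23) gives
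$$\frac{dt}{\rho^*}=1+\frac1d\Big(\frac{2t^3}{1+t}+o(1)\Big).$$
Since $2t^3/(1+t)\to1$ as $a\to\infty$, the proof is complete. ∎

## Appendix C. Proof of the Bounds (2)

Put $\varsigma^2=S/d$. The ball of radius $r$ contains the cube $[-r/\sqrt d,r/\sqrt d]^d$. Product priors therefore give $\rho(\varsigma^2I,r)\ge d\,\rho(\varsigma^2,r/\sqrt d)$, with the one-dimensional risk on the right.

The definition of $C_{\rm IH}$ now gives the first bound with constant $1/C_{\rm IH}$. The van Trees inequality with a squared-cosine prior [15] states that $\rho(\varsigma^2,x)\ge(\varsigma^{-2}+\pi^2/x^2)^{-1}$. This gives the second bound.

The constant $1-1/d$ is due to Marchand [8], and we include a short proof. Let $d\ge2$, let $\theta$ be uniform on the sphere of radius $r$, and let $g=g(Y)$ be the posterior mean. Let $P_\theta$ project onto $\theta^\perp$, and put $p=\mathbb E\langle g,\theta\rangle/r^2$.

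For fixed $z$, the field $\theta\mapsto P_\theta z$ has surface divergence $-(d-1)\langle z,\theta\rangle/r^2$. The log posterior density has surface gradient $P_\theta Y/\varsigma^2$. Integration by parts on the sphere gives
$$\mathbb E\langle P_\theta g,P_\theta Y\rangle=(d-1)\varsigma^2p.$$
Since $\mathbb E|P_\theta Y|^2=(d-1)\varsigma^2$, Cauchy–Schwarz yields $\mathbb E|P_\theta g|^2\ge(d-1)\varsigma^2p^2$. By Jensen's inequality, the mean squared error along $\theta$ is at least $r^2(1-p)^2$. The Bayes risk is therefore at least
$$\min_p\big\{(d-1)\varsigma^2p^2+r^2(1-p)^2\big\}=\frac{(d-1)\varsigma^2r^2}{(d-1)\varsigma^2+r^2}\ge\Big(1-\frac1d\Big)\frac{Sr^2}{S+r^2}.\qquad∎$$
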